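\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\operatorname{Sp}}

\title{The cost of reducing the order of minimax estimates\\
for linear ordinary differential equations\\
with constant coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimax estimate of a solution to $n$ linear first-order differential
equations with uncertain data is found from a boundary value problem of order
$2n$. We ask how much accuracy is lost if only $n+k$ equations may be solved,
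$0\le k<n$. The observed system is assumed to be controllable and observable
and to have constant coefficients.

For observations on the whole line, we consider the factor by which the best
time-invariant linear estimate of order at most $n+k$ exceeds the minimax mean
square error, uniformly over linear functionals of the state. We prove that the
supremum of this factor over all systems lies between
$\lfloor n/(k+1)\rfloor$ and $\lfloor n/(k+1)\rfloor+1$. In particular, an
explicit noncausal observer of order $n$ loses at most a factor
$n+1+\varepsilon$, and a factor $n$ can be unavoidable. If the estimate may
have variable coefficients and arbitrary boundary conditions, a loss of order
$n/(k+\ln^2(n+1))$ can still be unavoidable. The upper bound and the latter
lower bound are carried over to points far from the ends of a long finite
interval.
\end{abstract}

\section*{Introduction}

The theory of minimax state estimation goes back to Krasovskii \cite{Kra} and
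Kurzhanskii \cite{Kur}. Two-point boundary value problems (BVPs) were treated
from this point of view in \cite{ZDN,NPS}, and in a stochastic setting in
\cite{AWL}.

Suppose that the state $\varphi(t)\in\R^n$ and the observation $y(t)$ satisfy
\begin{equation}\label{sys}
\varphi'=A\varphi+Bf,\qquad y=H\varphi+\xi,
\end{equation}
where $f$ is an unknown function of bounded energy and $\xi$ is a centred
noise of bounded mean energy. Nakonechnyi, Podlipenko and Shestopalov
\cite[Section 3]{NPS} showed that one function $\hat\varphi$ gives the minimax
linear estimates $(a,\hat\varphi(s))$ of the inner products $(a,\varphi(s))$
for all vectors $a$ and all points $s$ of the observation interval. To find
it, one solves a BVP of order $2n$. In their study of the elimination technique
they also met estimates generated by a BVP of the \emph{same} order as the
observed system \cite[Proposition 5.2]{NPS}. Its equation has the form
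\begin{equation}\label{obs}
\hat\varphi'=A\hat\varphi+K(y-H\hat\varphi),
\end{equation}
and its boundary conditions are divided between the two ends. They did not
compare the accuracy of these two kinds of estimates.

This leads to the question of the present paper. How close to the minimax
error can one come by solving a single BVP of order $n$, or of an intermediate
order $n+k$, which must serve for all $a$ and $s$? It is not obvious that the
loss can be bounded in terms of $n$. The forward and backward Kalman--Bucy
filters have order $n$, but already for $n=2$ both can lose arbitrarily large
factors on the same system (Remark \ref{kb}).

The closest earlier work concerns optimal smoothing. The two-filter formula
\cite{May,FP,BLP} represents the optimal estimate by a forward and a backward
equation, each of order $n$. Ferrante and Picci \cite{FePi} found the least
dimension of an \emph{exact} realization of the steady-state optimal smoother.
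It lies between $n$ and $2n$ and depends on the zeros of the model. Approximate
smoothers have been designed for models with nearly block-diagonal or low-rank
structure \cite{Rie,SHNT,MNZ}. We know of no earlier bound on the relative
error that depends only on the two orders.

We consider controllable and observable systems with constant coefficients,
observed on the whole line. Let $\rho(n,k)$ be the supremum, over these systems,
of the factor by which the best time-invariant estimate of order at most $n+k$
increases the mean square error. Precise definitions are in Section 2. Our main
result, proved in Sections 3 and 4, is
\begin{equation}\label{main}
\Bigl\lfloor\frac n{k+1}\Bigr\rfloor\le\rho(n,k)\le
\Bigl\lfloor\frac n{k+1}\Bigr\rfloor+1,\qquad 0\le k<n,
\end{equation}
together with $\rho(n,k)=2$ for $\lfloor n/2\rfloor\le k<n$. Section 5 shows
that variable coefficients in the estimate can improve this worst case by at
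most a constant factor when $k\ge\ln^2(n+1)$, and by at most a factor of order
$\ln^2(n+1)$ in general. Section 6 returns to finite intervals. Section 7 gives
bounds, not claimed to be sharp, for the determinant and weighted traces of the
error matrix.

The construction uses two known tools: the Riccati inequality \cite{Wil} and
the inertia theorem for the Lyapunov inequality \cite{Wim}. The idea of
controlling the number of stable modes through the inertia of a shifted matrix
is familiar from Glover's work on Hankel-norm approximation \cite{Glo}. We apply
it at two different shifts, one for each direction of time, and obtain the error
bound from their difference.

\section{Preliminaries and auxiliary results}

We write $(\cdot,\cdot)$ and $|\cdot|$ for the Euclidean inner product and norm,
$\|\cdot\|$ for the $L^2$ norm, $\Sp$ for the trace, and $\mathbf M$ for the
expectation. Symmetric matrices are ordered as quadratic forms. A matrix is
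\emph{stable} if its eigenvalues have negative real parts.

A \emph{system of dimension $n$} is a triple of constant real matrices $A,B,H$
of sizes $n\times n$, $n\times d$, $l\times n$ such that $(A,B)$ is controllable
and $(A,H)$ is observable. The numbers $d$ and $l$ are arbitrary. A
\emph{trajectory} is a pair $(\varphi,f)$, with $f$ locally square integrable
and $\varphi$ locally absolutely continuous, such that $\varphi'=A\varphi+Bf$.
The space of compactly supported trajectories on $\R$ is denoted by
$\mathcal T$.

For a symmetric matrix $X$ put
\[
\mathcal R(X)=A^TX+XA+XBB^TX-H^TH.
\]
We use the solution of the linear-quadratic regulator problem in the following
form (see \cite{Wil,LR}). The equation $\mathcal R(X)=0$ has a unique positive
definite solution $X_+$ and a unique negative definite solution $X_-$. They
depend continuously on $A$, $BB^T$, $H^TH$, and
\begin{equation}\label{lq}
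(X_+x,x)=\inf\int_{-\infty}^0(|f|^2+|H\varphi|^2)\,dt,\qquad
-(X_-x,x)=\inf\int_0^\infty(|f|^2+|H\varphi|^2)\,dt.
\end{equation}
The infima are taken over $(\varphi,f)\in\mathcal T$ with $\varphi(0)=x$. The
usual statement concerns trajectories tending to zero; controllability allows
one to cut off their tails at arbitrarily small cost. Set
\[
P=(X_+-X_-)^{-1}.
\]
Adding the equalities \eqref{lq}, we get
\begin{equation}\label{P}
(P^{-1}x,x)=\inf\{\|f\|^2+\|H\varphi\|^2:\ (\varphi,f)\in\mathcal T,\ \varphi(0)=x\}.
\end{equation}

The first lemma turns an indefinite solution of the Riccati inequality into a
stable filter for a part of the state.

\begin{lemma}\label{filter}
Let $X$ be a nonsingular symmetric matrix with $p$ positive eigenvalues and
$\mathcal R(X)\le0$. Then there exist a $p\times n$ matrix $W$, a $p\times l$
matrix $C$, a stable $p\times p$ matrix $F$, and a $p\times p$ matrix $S>0$ such
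that
\begin{equation}\label{WS}
WA=FW+CH,\qquad W^TSW\ge X.
\end{equation}
Moreover, if \eqref{sys} holds and $\zeta'=F\zeta+Cy$, then $e=W\varphi-\zeta$
satisfies
\begin{equation}\label{diss}
(Se,e)'\le|f|^2+|\xi|^2\quad\text{almost everywhere.}
\end{equation}
For $p=0$ the matrices are empty and $W^TSW=0$.
\end{lemma}

\begin{proof}
Put $Z=X^{-1}$, $K_X=ZH^T$, and $\tilde A=A-K_XH$. Then
\begin{equation}\label{lyap}
\tilde AZ+Z\tilde A^T+BB^T+K_XK_X^T=Z\mathcal R(X)Z\le0.
\end{equation}
Along a nonzero solution of $v'=\tilde A^Tv$ we therefore have
$(Zv,v)'\le-|B^Tv|^2-|K_X^Tv|^2$. The right-hand side cannot vanish on an
interval, since then $v'=A^Tv$ and $B^Tv=0$ there, contrary to controllability.
So $(Zv,v)$ strictly decreases. This excludes nonzero constant and periodic
solutions, so $\tilde A$ has no eigenvalues on the imaginary axis. It also shows
that $Z$ is positive definite on the stable subspace $\mathcal L$ of
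$\tilde A^T$ and negative definite on the unstable subspace. Hence
$\dim\mathcal L=p$, and $Z$ is negative definite on the $Z$-orthogonal
complement of $\mathcal L$.

Let the rows of $W$ form a basis of $\mathcal L$. Then $W\tilde A=FW$ with $F$
stable. Set $C=WK_X$ and $S=(WZW^T)^{-1}$. The equality in \eqref{WS} follows.
For $x\in\R^n$ write $Xx=W^Tu+v$ with $WZv=0$. Then $Wx=S^{-1}u$ and
\[
(Xx,x)=(ZXx,Xx)=(S^{-1}u,u)+(Zv,v)\le(SWx,Wx),
\]
which is the inequality in \eqref{WS}.

Multiplying \eqref{lyap} by $SW$ on the left and by $W^TS$ on the right gives
\[
SF+F^TS\le-S(WBB^TW^T+CC^T)S.
\]
Since $e'=Fe+WBf-C\xi$, we obtain
\[
(Se,e)'\le-|B^TW^TSe|^2+2(f,B^TW^TSe)-|C^TSe|^2-2(\xi,C^TSe)\le|f|^2+|\xi|^2.
\qedhere
\]
\end{proof}

The second lemma is needed for the lower bounds. With the $L^2$ norm in place of
the Sobolev norm, this property is known as null controllability with vanishing
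energy \cite{PZ}.

\begin{lemma}\label{small}
Suppose that the spectrum of $A$ lies on the imaginary axis. For every
$\varepsilon>0$ there is a linear map $x\mapsto h_x$ from $\R^n$ to
$C_c^\infty(0,\infty)^d$ such that
\[
\int e^{-At}Bh_x(t)\,dt=x,\qquad\|h_x\|_{H^1}\le\varepsilon|x|.
\]
The same holds with $(-\infty,0)$ in place of $(0,\infty)$.
\end{lemma}

\begin{proof}
By controllability, the operator $Uh=\int e^{-At}Bh\,dt$ maps
$C_c^\infty(0,\infty)^d$ onto $\R^n$. The image of the set $\|h\|_{H^1}\le1$ is
convex and symmetric. If it is not all of $\R^n$, then for some $z\ne0$ the
functional $(z,Uh)$ is bounded in the $H^1$ norm. The translates
$h(\cdot-\tau)$ tend weakly to zero in $H^1(\R)$ as $\tau\to+\infty$. Hence
$(z,e^{-A\tau}Uh)\to0$ for every $h$, that is, $e^{-A^T\tau}z\to0$. This
contradicts the assumption on the spectrum.

Thus every basis vector of $\R^n$ has preimages of arbitrarily small norm, and
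we extend by linearity. Reversal of time gives the last assertion.
\end{proof}

\section{Statement of the estimation problem and its reduction to a
deterministic inequality}

Let $G=\{(\varphi,f)\in\mathcal T:\|f\|\le1\}$, and let $V$ be the set of random
elements $\xi$ of $L^2(\R)^l$ with $\mathbf M\xi=0$ and $\mathbf M\|\xi\|^2\le1$.
These are the whole-line versions of the uncertainty sets of \cite{NPS}, centred
at zero. Constant weight matrices in those sets can be absorbed into $B$ and $H$.

A \emph{linear estimate} assigns to each $s\in\R$ a bounded linear map
$y\mapsto\hat\varphi(s)$ from $L^2(\R)^l$ to $\R^n$. Its guaranteed mean square
error is
\[
\sigma^2(a,s)=\sup_{(\varphi,f)\in G,\ \xi\in V}
\mathbf M\,(a,\varphi(s)-\hat\varphi(s))^2\in[0,\infty].
\]

\begin{definition}\label{order}
A linear estimate has \emph{order at most $N$} if
\begin{equation}\label{est}
\hat\varphi(t)=D(t)\zeta(t),\qquad\zeta'=F(t)\zeta+C(t)y,\qquad\zeta(t)\in\R^N,
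\end{equation}
where $F\in L^1_{\rm loc}$, $C\in L^2_{\rm loc}$, and $\zeta(0)$ is some bounded
linear function of the entire observation $y$. The estimate is
\emph{stationary} if $D,F,C$ are constant, $F$ has no eigenvalues on the
imaginary axis, and $\zeta$ is the unique bounded solution.
\end{definition}

The freedom in the choice of $\zeta(0)$ covers all well-posed linear boundary
conditions, including nonseparated ones and those that involve the observations.
In the stationary case $\zeta$ splits into a part integrated forward from
$-\infty$ and a part integrated backward from $+\infty$.

\begin{lemma}\label{det}
For a linear estimate, $\sigma^2(a,s)$ is the least constant such that
\begin{equation}\label{ineq}
(a,\varphi(s)-\hat\varphi(s))^2\le\sigma^2(a,s)\,(\|f\|^2+\|\xi\|^2)
\end{equation}
for all $(\varphi,f)\in\mathcal T$ and all nonrandom $\xi\in L^2(\R)^l$.
Furthermore, $\sigma^2(a,s)\ge(Pa,a)$.
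\end{lemma}

\begin{proof}
We have $(a,\varphi(s)-\hat\varphi(s))=\ell(\varphi,f)-\int(u,\xi)\,dt$ with a
linear functional $\ell$ and some $u\in L^2$. By the Cauchy--Bunyakovsky
inequality, the least constant in \eqref{ineq} is $\sup_G\ell^2+\|u\|^2$. This
also equals $\sigma^2(a,s)$, as in \cite[Lemma 2.1]{NPS}. Indeed, the cross term
has zero mean, and for $u\ne0$ the worst noise is $\pm u/\|u\|$ with
equiprobable signs.

Now take $\varphi(s)=Pa$ and $\xi=-H\varphi$. Then $y=0$ and $\hat\varphi=0$, so
\eqref{ineq} and \eqref{P} give $(Pa,a)^2\le\sigma^2(a,s)(Pa,a)$.
\end{proof}

The bound $(Pa,a)$ is attained by an estimate of order $2n$ (see Theorem
\ref{up}), so it is the minimax mean square error.

\begin{definition}
The \emph{loss factor} of a linear estimate is
\[
\kappa=\sup_{s\in\R,\ a\ne0}\frac{\sigma^2(a,s)}{(Pa,a)}.
\]
We put $\rho(n,k)=\sup\inf\kappa$, where the infimum is over stationary
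estimates of order at most $n+k$ and the supremum is over systems of
dimension $n$.
\end{definition}

If $\kappa<\infty$, then \eqref{ineq} with $a=P^{-1}\varphi(s)$ shows that
\begin{equation}\label{blind}
\hat\varphi(s)=0\quad\Longrightarrow\quad
(P^{-1}\varphi(s),\varphi(s))\le\kappa\,(\|f\|^2+\|\xi\|^2).
\end{equation}

\section{Representations for estimates of reduced order and estimation errors}

Let $\mu_1,\dots,\mu_n$ be the eigenvalues of $PX_+$, counted with multiplicity.
They lie in $(0,1)$ because $0<X_+<P^{-1}$. By \eqref{lq}, they measure the
share of the information about the state that comes from the past. For
$0\le\theta\le1$ put
\[
X_\theta=(1-\theta)X_++\theta X_-=X_+-\theta P^{-1}.
\]
This matrix is congruent to $\operatorname{diag}(\mu_j-\theta)$, and
\begin{equation}\label{conv}
\mathcal R(X_\theta)=-\theta(1-\theta)P^{-1}BB^TP^{-1}\le0.
\end{equation}

Choose $0\le\theta_0<\theta_1\le1$, both different from all $\mu_j$. Apply Lemma
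\ref{filter} to $X_{\theta_0}$ and call the resulting matrices
$W_0,C_0,F_0,S_0$. Apply it also to the time-reversed system $(-A,-B,H)$ and the
matrix $-X_{\theta_1}$, and call the resulting matrices $W_1,C_1,F_1,S_1$. This
is permitted because $\mathcal R(X)$ is unchanged when $A$, $B$, and $X$ all
change sign. Set
\[
J=W_0^TS_0W_0+W_1^TS_1W_1.
\]
Both terms are nonnegative, and they dominate $X_{\theta_0}$ and $-X_{\theta_1}$
respectively. Therefore
\begin{equation}\label{J}
J\ge X_{\theta_0}-X_{\theta_1}=(\theta_1-\theta_0)P^{-1},\qquad
-J\le X_\theta\le J\quad(\theta_0\le\theta\le\theta_1).
\end{equation}

\begin{theorem}\label{up}
Let $\zeta_0$ and $\zeta_1$ be the bounded solutions of
\begin{equation}\label{two}
\zeta_0'=F_0\zeta_0+C_0y,\qquad-\zeta_1'=F_1\zeta_1+C_1y,
\end{equation}
and let
\begin{equation}\label{comb}
\hat\varphi=J^{-1}(W_0^TS_0\zeta_0+W_1^TS_1\zeta_1).
\end{equation}
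This stationary estimate has order at most $n+\#\{j:\theta_0<\mu_j<\theta_1\}$,
and
\begin{equation}\label{err}
\sigma^2(a,s)\le(J^{-1}a,a)\le\frac{(Pa,a)}{\theta_1-\theta_0}.
\end{equation}
If no $\mu_j$ lies between $\theta_0$ and $\theta_1$, then $\hat\varphi$ is the
unique bounded solution of \eqref{obs} with a constant gain $K$.
\end{theorem}

\begin{proof}
The dimensions of $\zeta_0$ and $\zeta_1$ are $\#\{j:\mu_j>\theta_0\}$ and
$\#\{j:\mu_j<\theta_1\}$. Their sum is the stated order.

Let $(\varphi,f)\in\mathcal T$, $\xi\in L^2$, and $e_i=W_i\varphi-\zeta_i$. Then
$e_0$ tends to zero at $-\infty$ and $e_1$ tends to zero at $+\infty$.
Integrating \eqref{diss} over $(-\infty,s)$ and its time-reversed version over
$(s,\infty)$, we find
\[
(S_0e_0(s),e_0(s))+(S_1e_1(s),e_1(s))\le\|f\|^2+\|\xi\|^2.
\]
By \eqref{comb} and the definition of $J$,
\[
(a,\varphi-\hat\varphi)=\sum_{i=0}^1(S_i^{1/2}W_iJ^{-1}a,\,S_i^{1/2}e_i),\qquad
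\sum_{i=0}^1|S_i^{1/2}W_iJ^{-1}a|^2=(J^{-1}a,a).
\]
The Cauchy--Bunyakovsky inequality, Lemma \ref{det}, and \eqref{J} now give
\eqref{err}.

If no $\mu_j$ lies between $\theta_0$ and $\theta_1$, the matrix
$W=\binom{W_0}{W_1}$ is square. It is invertible because $J>0$, and \eqref{comb}
becomes $W_i\hat\varphi=\zeta_i$. The identities $W_0A=F_0W_0+C_0H$ and
$-W_1A=F_1W_1+C_1H$ transform \eqref{two} into \eqref{obs} with
$K=W^{-1}\binom{C_0}{-C_1}$.
\end{proof}

For $\theta_0=0$ and $\theta_1=1$ we recover the classical two-filter formula,
with order $2n$ and $\kappa=1$. Shorter intervals give lower orders.

\begin{corollary}\label{cor}
Let $0\le k<n$ and $\varepsilon>0$. Every system of dimension $n$ admits a
stationary estimate of order at most $n+k$ with
$\kappa\le\lfloor n/(k+1)\rfloor+1+\varepsilon$. For $k=0$ it can be taken in
the form \eqref{obs}.
\end{corollary}

\begin{proof}
Put $r=\lfloor n/(k+1)\rfloor$. Since $(r+1)(k+1)>n$, one of the $r+1$ intervals
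$\bigl(\frac i{r+1},\frac{i+1}{r+1}\bigr)$, $0\le i\le r$, contains at most $k$
of the $\mu_j$. Take $\theta_0$ and $\theta_1$ inside this interval and close to
its ends.
\end{proof}

\begin{remark}\label{kb}
The forward and backward steady-state Kalman--Bucy filters have error matrices
$X_+^{-1}$ and $-X_-^{-1}$. Their loss factors are thus $1/\min\mu_j$ and
$1/(1-\max\mu_j)$. For $A=\operatorname{diag}(\alpha,-\alpha)$ and $B=H=I$ we
have $\mu_{1,2}=\frac12(1\pm\alpha/\sqrt{1+\alpha^2})$, so both factors tend to
infinity with $\alpha$. These filters use only the two outer intervals into
which the $\mu_j$ divide $[0,1]$. Theorem \ref{up} allows any of the intervals
to be used.
\end{remark}

\section{Lower bounds for the errors of stationary estimates}

The idea is to find a disturbance for which the estimate and its derivative both
vanish at a point. For a stationary estimate of order $N$, only $N$ linear
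conditions are needed to arrange this.

\begin{lemma}\label{jet}
Suppose that the spectrum of $A$ lies on the imaginary axis and that a
stationary estimate of order less than $n+d$ has $\kappa<\infty$. Then there is
a nonzero pair $(x,g)\in\R^n\times\R^d$ such that, with $v=Ax+Bg$,
\[
\max\{(P^{-1}x,x),\,(P^{-1}v,v)\}\le\kappa\,(|g|^2+|Hx|^2).
\]
\end{lemma}

\begin{proof}
Fix $\varepsilon>0$. By cutting off $e^{-|t|}$, choose an even, compactly
supported Lipschitz function $\chi$ with
\begin{equation}\label{chi}
\chi(0)=1,\qquad\|\chi\|\le1+\varepsilon,\qquad\|\chi'\|\le1+\varepsilon.
\end{equation}
Lemma \ref{small} gives a smooth function $h$, compactly supported in
$\R\setminus\{0\}$ and linear in $(x,g)$, such that
$\|h\|_{H^1}\le\varepsilon(|x|+|g|)$ and $f=\chi g+h$ satisfies
\[
\int_{-\infty}^0e^{-At}Bf\,dt=x=-\int_0^\infty e^{-At}Bf\,dt.
\]
The trajectory with input $f$ and $\varphi(0)=x$ then belongs to $\mathcal T$,
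and $\varphi'(0)=v$. Put $\xi=-\chi Hx$. The observation $y=H\varphi+\xi$
belongs to $H^1$, and $y(0)=0$.

The vector $\zeta(0)$ in \eqref{est} is linear in $(x,g)$ and has fewer than
$n+d$ components. So it vanishes for some pair with $|x|^2+|g|^2=1$. For this
pair we also have $\zeta'(0)=F\zeta(0)+Cy(0)=0$.

Next, $(\varphi',f')\in\mathcal T$ and $y'=H\varphi'+\xi'$. By stationarity,
$\zeta'$ is the bounded solution corresponding to the observation $y'$. Hence
\eqref{blind} applies at $s=0$ both to $(\varphi,f,\xi)$ and to
$(\varphi',f',\xi')$:
\[
(P^{-1}x,x)\le\kappa(\|f\|^2+\|\xi\|^2),\qquad
(P^{-1}v,v)\le\kappa(\|f'\|^2+\|\xi'\|^2).
\]
Each sum in parentheses is at most $|g|^2+|Hx|^2+O(\varepsilon)$. Let
$\varepsilon\to0$ along a sequence for which the unit pairs $(x,g)$ converge.
\end{proof}

We now construct a system for which every pair $(x,g)$ forces a large loss.

\begin{lemma}\label{chain}
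For every $m\ge1$ there is a system $(A,b,H)$ of dimension $m$ with one input
such that the spectrum of $A$ lies on the imaginary axis,
\begin{equation}\label{cost}
|g|^2+|Hx|^2=|x|^2+|Ax+bg|^2\quad\text{for all }x,g,
\end{equation}
and $P^{-1}\ge2mI$.
\end{lemma}

\begin{proof}
Consider the equations of the box scheme for the transport equation,
\begin{equation}\label{box}
v_j+v_{j+1}=x_{j+1}-x_j,\qquad1\le j<m,
\end{equation}
written as $E_+v=E_-x$. The matrix $E_+$ has rank $m-1$, and its kernel is
spanned by the unit vector $b$ with $b_j=(-1)^{j-1}/\sqrt m$. Define $Ax$ to be
the unique solution $v$ of \eqref{box} orthogonal to $b$, and put
$H=(I+A^TA)^{1/2}$. Then \eqref{cost} holds, and $(A,H)$ is observable because
$H$ is invertible. For $m=1$ we get $A=0$ and $b=H=1$.

For every complex $\lambda$, the bidiagonal matrix $\lambda E_+-E_-$ has rank
$m-1$, since its entries $\lambda+1$ and $\lambda-1$ do not both vanish. Suppose
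that $z^Tb=0$ and $z^TA=\lambda z^T$. Then $z^T=u^TE_+$ for some $u$, and
$E_+A=E_-$ gives $u^T(\lambda E_+-E_-)=0$. So $z=0$, and $(A,b)$ is controllable
by the Hautus test.

Let $Ax=\lambda x$ with $\lambda\ne0$ and $x\ne0$. Then $b^Tx=0$ and
$(\lambda E_+-E_-)x=0$. Up to a common factor,
$x_j=(1+\lambda)^{j-1}(1-\lambda)^{m-j}$. Consequently
\[
0=2\sum_{j=1}^m(-1)^{j-1}x_j=(1-\lambda)^m-(-1-\lambda)^m.
\]
Thus $|1-\lambda|=|1+\lambda|$, and $\lambda$ is imaginary.

Finally, let $(\varphi,f)\in\mathcal T$. Equations \eqref{box} hold with
$x=\varphi$ and $v=\varphi'$. So there are functions $w_0,\dots,w_m$ with
$w_{j-1}=\varphi_j-\varphi_j'$ and $w_j=\varphi_j+\varphi_j'$ for $1\le j\le m$.
They satisfy
\[
w_j^2-w_{j-1}^2=2(\varphi_j^2)',\qquad
w_j^2+w_{j-1}^2=2\bigl(\varphi_j^2+(\varphi_j')^2\bigr).
\]
By the first identity all the norms $\|w_j\|$ are equal. By the second identity
and \eqref{cost}, $\|f\|^2+\|H\varphi\|^2=m\|w_m\|^2$. On the other hand,
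\[
2|\varphi(0)|^2=\int_{-\infty}^0(w_m^2-w_0^2)\,dt\le\|w_m\|^2.
\]
Formula \eqref{P} now gives $P^{-1}\ge2mI$.
\end{proof}

\begin{theorem}\label{sharp}
Inequalities \eqref{main} hold for all $0\le k<n$. Moreover, $\rho(n,k)\ge2$ for
all these $k$, and $\rho(n,k)=2$ for $\lfloor n/2\rfloor\le k<n$.
\end{theorem}

\begin{proof}
The upper bound is Corollary \ref{cor}. Put $r=\lfloor n/(k+1)\rfloor$, write $n$
as a sum of $k+1$ integers not smaller than $r$, and take the direct sum of the
corresponding systems from Lemma \ref{chain}. For this system $d=k+1$, the
matrix $B$ is injective, \eqref{cost} holds with $B$ in place of $b$, and
$P^{-1}\ge2rI$. For any stationary estimate of order at most $n+k$ with
$\kappa<\infty$, Lemma \ref{jet} gives $(x,v)\ne(0,0)$ such that
\[
2r\max\{|x|^2,|v|^2\}\le\kappa\,(|x|^2+|v|^2).
\]
Hence $\kappa\ge r$.

To prove that $\rho(n,k)\ge2$, take $A=0$ and $B=H=I$, so that $P^{-1}=2I$. A
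stationary estimate of order less than $2n$ has a forward or a backward part of
dimension less than $n$. By symmetry we may assume that it is the forward part.
With $\chi$ from \eqref{chi}, put
\[
\varphi=\max(1+\varepsilon t,0)\,x,\quad\xi=0\quad(t<0);\qquad
\varphi=\chi x,\quad\xi=-\varphi\quad(t\ge0).
\]
The backward part vanishes at $t=0$ because $y=0$ for $t>0$. The forward part
vanishes there for some $x\ne0$. Then \eqref{blind} gives
$2\le\kappa(\varepsilon+(1+\varepsilon)^2)$, and we let $\varepsilon\to0$. It
remains to note that $r=1$ when $\lfloor n/2\rfloor\le k<n$.
\end{proof}

\section{Estimates with variable coefficients and general boundary conditions}

Lemma \ref{jet} relies on differentiation of the observations, which is not
available when the coefficients in \eqref{est} vary. We instead make the
observations vanish on a short interval, and we use a different system.

Put $\omega_j=j-(n+1)/2$ for $1\le j\le n$. Identify $\R^n$ isometrically with
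the real space $\{z\in\mathbb C^n:z_{n+1-j}=\bar z_j\}$. Consider the oscillators
with a common real input
\begin{equation}\label{osc}
\varphi_j'=\mathrm i\omega_j\varphi_j+\sqrt n\,f,\qquad1\le j\le n,\qquad H=I.
\end{equation}
This system is controllable because the $\omega_j$ are distinct, and its
spectrum lies on the imaginary axis. Set $q=\lceil\log_2(2n^2)\rceil$ and
$L=2q(q+1)$.

\begin{lemma}\label{good}
For system \eqref{osc} there is a subspace $\mathcal Y$ of codimension at most
$L$ on which $(P^{-1}x,x)\ge|x|^2$.
\end{lemma}

\begin{proof}
Put $R_a(\omega)=\sum_j\bar a_j/(\omega-\omega_j)$ and
$\Lambda(\omega)=\sum_j(\omega-\omega_j)^{-2}$. For $(\varphi,f)\in\mathcal T$,
the Fourier transforms satisfy
$\mathrm i(\omega-\omega_j)\tilde\varphi_j=\sqrt n\,\tilde f$. Therefore
\[
(a,\varphi(0))=\frac{\sqrt n}{2\pi\mathrm i}\int R_a\tilde f\,d\omega,\qquad
\|f\|^2+\|\varphi\|^2=\frac1{2\pi}\int(1+n\Lambda)|\tilde f|^2\,d\omega.
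\]
Taking $\varphi(0)=Pa$ and using \eqref{P} and the Cauchy--Bunyakovsky
inequality, we obtain
\begin{equation}\label{freq}
(Pa,a)\le\frac1{2\pi}\int_\R\frac{n|R_a|^2}{1+n\Lambda}\,d\omega.
\end{equation}

For $|\omega|\le n/2$, the distance $\delta$ from $\omega$ to the nearest
$\omega_j$ is at most $1/2$. Hence
$1/\Lambda\le\delta^2\le\frac14\sin^2\pi(\omega-\omega_1)$. The functions
$\sin\pi(\omega-\omega_1)/(\pi(\omega-\omega_j))$ are orthonormal in $L^2(\R)$.
So these frequencies contribute at most $\pi|a|^2/8$ to \eqref{freq}.

Since $|R_a|$ is even, the other frequencies contribute at most
\begin{equation}\label{tail}
\frac n\pi\int_{1/2}^\infty|R_a(\omega_n+u)|^2\,du.
\end{equation}
We always have $|R_a(\omega_n+u)|^2\le n|a|^2/u^2$. Thus the part of
\eqref{tail} with $u\ge2^q$ is at most $|a|^2/(2\pi)$.

On the remaining range we use dyadic Taylor expansions, as in multipole methods
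\cite{GR}. Require that $R_a(\omega_n+u)$ vanish to order $q$ at the midpoint of
each interval $[2^{i-1},2^i]$, $0\le i\le q$. This imposes at most $L$ real
linear conditions on $a$. If $u_0$ is such a midpoint and $u$ lies in its
interval, summing the remainder of a geometric series gives
\[
R_a(\omega_n+u)=\sum_j\frac{\bar a_j}{\omega_n+u-\omega_j}
\Bigl(\frac{u_0-u}{\omega_n+u_0-\omega_j}\Bigr)^q.
\]
The ratios in parentheses have modulus at most $1/3$, so
$|R_a(\omega_n+u)|^2\le9^{-q}n|a|^2/u^2$. Since $9^q\ge4n^2$, this part of
\eqref{tail} is also at most $|a|^2/(2\pi)$.

As $\pi/8+1/\pi<1$, we have $(Pa,a)\le|a|^2$ on a subspace of codimension at
most $L$. So $P$ has at most $L$ eigenvalues greater than $1$. Let $\mathcal Y$
be spanned by the eigenvectors belonging to the other eigenvalues.
\end{proof}

\begin{theorem}\label{var}
There is an absolute constant $c>0$ with the following property. For system
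\eqref{osc}, every estimate of order at most $n+k$, stationary or not, and every
subspace $\mathcal A\subset\R^n$ of codimension $p<n$,
\begin{equation}\label{varb}
\sup_{s\in\R,\ 0\ne a\in\mathcal A}\frac{\sigma^2(a,s)}{(Pa,a)}
\ge\frac{c\,n}{k+p+\ln^2(n+1)},\qquad k\ge0.
\end{equation}
In particular, $\kappa\ge cn/(k+\ln^2(n+1))$.
\end{theorem}

\begin{proof}
Denote the left-hand side by $\lambda$, assume that it is finite, and put
$\nu=k+1+2(L+p)$. It suffices to prove that $\lambda\ge n/(96\pi\nu)$. Since
$\lambda\ge1$, we may suppose that $\nu\le n/2$. Put $\tau=4\pi\nu/n\le2\pi$.

Let $\mathcal V$ be the space of trajectories $(\psi,g)$ on $[0,\tau]$ such that
\[
g\in\operatorname{span}\{\sin(\pi jt/\tau):1\le j\le\nu\},\qquad
\psi(0),\ \psi(\tau)\in\mathcal Y\cap P\mathcal A.
\]
Then $\dim\mathcal V\ge n+\nu-2(L+p)=n+k+1$. For $(\psi,g)\in\mathcal V$ put
$\beta=\max\{|\psi(0)|,|\psi(\tau)|\}$. We first show that
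\begin{equation}\label{cheap}
\mathcal E(\psi,g):=\int_0^\tau(|g|^2+|\psi|^2)\,dt\le12\tau\beta^2.
\end{equation}

Write $\psi(t)=e^{At}(\psi(0)+\eta(t))$, where $e^{At}$ is orthogonal and
$\eta_j(t)=\sqrt n\int_0^te^{-\mathrm i\omega_ju}g(u)\,du$. The functions
$e^{\mathrm i\omega t}$, $\omega\in\omega_1+\mathbb Z$, form an orthogonal basis
of $L^2(0,2\pi)$. Hence $|\eta(t)|^2\le2\pi n\|g\|^2$. Extended by zero, $g$
belongs to $H^1_0(0,2\pi)$ and satisfies
$\|g'\|\le(\pi\nu/\tau)\|g\|=n\|g\|/4$. The frequencies in $\omega_1+\mathbb Z$
other than $\omega_1,\dots,\omega_n$ exceed $n/2$ in modulus, so Parseval's
identity gives
\[
|\eta(\tau)|^2\ge2\pi n\Bigl(\|g\|^2-\frac4{n^2}\|g'\|^2\Bigr)
\ge\frac{3\pi}2\,n\|g\|^2.
\]
But $|\eta(\tau)|\le2\beta$. It follows that
$\|g\|^2\le8\beta^2/(3\pi n)\le\tau\beta^2$ and
$|\psi(t)|^2\le(1+4/\sqrt3)^2\beta^2\le11\beta^2$. This proves \eqref{cheap}.

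The form $\mathcal E$ is positive definite on $\mathcal V$. By Lemma
\ref{small}, we can extend the elements of $\mathcal V$ linearly to trajectories
$(\varphi,f)\in\mathcal T$ whose input outside $[0,\tau]$ has squared norm at
most $\mathcal E$. Put $\xi=-\psi$ on $[0,\tau]$ and $\xi=0$ elsewhere. Then
\[
y=0\ \text{ on }[0,\tau],\qquad\|f\|^2+\|\xi\|^2\le2\mathcal E\le24\tau\beta^2.
\]
Because $\dim\mathcal V>n+k$, some nonzero element of $\mathcal V$ gives
$\zeta(0)=0$. For this element $\zeta$, and hence $\hat\varphi$, vanishes on
$[0,\tau]$, and $\beta>0$ by \eqref{cheap}. Choose $s\in\{0,\tau\}$ with
$|\psi(s)|=\beta$ and apply \eqref{ineq} with $a=P^{-1}\psi(s)\in\mathcal A$.
Since $\psi(s)\in\mathcal Y$, we get
\[
\beta^2\le(P^{-1}\psi(s),\psi(s))\le24\lambda\tau\beta^2.
\]
Thus $\lambda\ge1/(24\tau)=n/(96\pi\nu)$.
\end{proof}

\begin{remark}
In Sections 2--4 of \cite{NPS} the unknown right-hand side enters every
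equation, which corresponds to a nonsingular $B$. Our lower bounds persist in
that class. Replace $B$ by $(BB^T+\varepsilon I)^{1/2}$. Every previously
admissible $\varphi$ remains admissible, so the error of no estimate decreases,
while $P$ changes arbitrarily little as $\varepsilon\to0$. Hence the restriction
to nonsingular $B$ does not change $\rho(n,k)$, and \eqref{varb} holds for the
perturbed system with $c/2$ in place of $c$ when $\varepsilon$ is small.
\end{remark}

\section{Estimation of solutions to boundary value problems on a finite interval}

Now let $y$ be observed on $(0,T)$, where $T\ge2$. Let $G_T$ be any set of
trajectories on $[0,T]$ with $\|f\|\le1$ that contains all such trajectories
with $\varphi(0)=\varphi(T)=0$. This covers the uniquely solvable BVPs of
\cite{NPS} with constant coefficients and weights, both when the data lie in an
ellipsoid centred at zero and when the boundary data are unrestricted.

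Define errors and orders of estimates as in Section 2, with $G_T$ and $(0,T)$ in
place of $G$ and $\R$. Denote the minimax mean square error among linear
estimates by $\sigma_T^2(a,s)$.

Let $x_0(y)$ and $x_T(y)$ minimize, respectively,
\[
\int_0^1|y(t)-He^{At}x|^2\,dt\qquad\text{and}\qquad
\int_{T-1}^T|y(t)-He^{A(t-T)}x|^2\,dt.
\]
By observability they are well defined and linear in $y$. Supplement equations
\eqref{two} with the boundary conditions
\begin{equation}\label{bc}
\zeta_0(0)=W_0x_0(y),\qquad\zeta_1(T)=W_1x_T(y).
\end{equation}

\begin{theorem}\label{fin}
{\rm(a)} Fix a system, numbers $\theta_0,\theta_1$ as in Section 3, and
$\varepsilon>0$. There is a number $t_*$, independent of $T$ and $G_T$, such
that the estimate \eqref{two}, \eqref{comb}, \eqref{bc} satisfies
\[
\sigma^2(a,s)\le\frac{1+\varepsilon}{\theta_1-\theta_0}\,\sigma_T^2(a,s),
\qquad a\in\R^n,\quad t_*\le s\le T-t_*.
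\]

{\rm(b)} Consider system \eqref{osc}, and let $T$ be sufficiently large in terms
of $n$ and $k$. For every estimate of order at most $n+k$ there are $a\ne0$ and
$s\in[T/2,T/2+2\pi]$ such that
\[
\sigma^2(a,s)\ge\frac{c'n}{k+\ln^2(n+1)}\,\sigma_T^2(a,s),
\]
where $c'>0$ is an absolute constant.
\end{theorem}

\begin{proof}
(a) We have $x_0(y)=\varphi(0)$ when $f=\xi=0$. By linearity and variation of
constants, $|\varphi(0)-x_0(y)|\le c_1(\|f\|^2+\|\xi\|^2)^{1/2}$ with $c_1$
independent of $T$. The same holds at $T$.

The error $e_0(s)$ is the sum of $e^{F_0s}e_0(0)$ and the error obtained from
the exact initial value $W_0\varphi(0)$. There is a similar decomposition of
$e_1(s)$. The proof of Theorem \ref{up} applies to the second summands, and the
first summands decay exponentially. Hence
\begin{equation}\label{finup}
\sigma(a,s)\le(J^{-1}a,a)^{1/2}+c_2e^{-\gamma\min(s,T-s)}|a|,
\end{equation}
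where $c_2$ and $\gamma>0$ are independent of $T$ and $G_T$.

Given $\delta\in(0,1)$, formula \eqref{P} and compactness of the unit sphere
give finitely many nonzero trajectories in $\mathcal T$ such that, for each $a$,
one of them satisfies
\[
(a,\varphi(0))^2\ge(1-\delta)(Pa,a)(\|f\|^2+\|H\varphi\|^2).
\]
If $t_*$ is large, their translates by $s$ are supported in $(0,T)$. The proof
of Lemma \ref{det}, applied to trajectories vanishing at both ends, then gives
$\sigma_T^2(a,s)\ge(1-\delta)(Pa,a)$. Together with \eqref{finup} and \eqref{J},
this proves (a).

(b) Take $p=0$ in the proof of Theorem \ref{var}. If $\nu>n/2$, the claim is
trivial for small $c'$. Otherwise the extended trajectories used there form a
finite-dimensional space that does not depend on the estimate. For large $T$
their translates by $T/2$ are supported in $(0,T)$. The same proof gives
$a\ne0$ and $s\in\{T/2,T/2+\tau\}$ with $\sigma^2(a,s)\ge(Pa,a)/(24\tau)$.
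Finally, \eqref{finup} with $\theta_0=0$ and $\theta_1=1$ gives
$\sigma_T^2(a,s)\le2(Pa,a)$ for large $T$.
\end{proof}

\section{Other measures of the estimation error}

We return to the whole line. For a stationary estimate with $\kappa<\infty$, the
proof of Lemma \ref{det} shows that $\sigma^2(a,s)=(\hat Pa,a)$ for a constant
matrix $\hat P\ge P$. The loss factor is the largest eigenvalue of
$P^{-1}\hat P$. Averages of the eigenvalues can be made much smaller than $n$
without raising the order.

\begin{proposition}
Consider any system of dimension $n$.

{\rm(a)} Some stationary estimate of the form \eqref{obs} has
$\det\hat P\le\frac12\,4^n\det P$.

{\rm(b)} For every matrix $\Gamma\ge0$, some stationary estimate of the form
\eqref{obs} has $\Sp\Gamma\hat P\le40\sqrt n\,\Sp\Gamma P$.

{\rm(c)} For system \eqref{osc} and $\Gamma=P^{-1}$, every stationary estimate
of order at most $n$ with $\kappa<\infty$ has
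$\Sp\Gamma\hat P\ge c''\ln(n+1)\Sp\Gamma P$, where $c''>0$ is an absolute
constant.
\end{proposition}

\begin{proof}
In (a) and (b) choose coordinates in which $P=I$. By \eqref{J}, the matrix
$J^{-1/2}X_\theta J^{-1/2}$ is a contraction for $\theta_0\le\theta\le\theta_1$.

(a) Chebyshev's theorem on monic polynomials gives $\theta\in[0,1]$ with
$\prod_j|\mu_j-\theta|\ge2\cdot4^{-n}$. Choose an interval $[\theta_0,\theta_1]$
that contains $\theta$ and no $\mu_j$. Then
$\det J\ge|\det X_\theta|\ge2\cdot4^{-n}$, and $\hat P\le J^{-1}$.

(b) Divide $[0,1]$ into $3n$ closed intervals of length $\delta=1/(3n)$. At
least $n$ of them contain no $\mu_j$. For such an interval, with left end
$\theta$, we have $J\ge\delta I$ and $I\le\hat P\le J^{-1}$. Hence
$X_\theta^2\le X_\theta J^{-1}X_\theta\le J$, and so
$\hat P\le2(\delta I+X_\theta^2)^{-1}$. For real $\mu$, comparison with an
integral gives
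\[
\sum_{i\in\mathbb Z}\frac1{\delta+(\mu-i\delta)^2}
\le\delta^{-1}+\pi\delta^{-3/2}.
\]
The matrices $X_\theta=X_+-\theta I$ commute. The average of $\hat P$ over the
selected intervals is therefore at most $(6+6\pi\sqrt{3n})I\le40\sqrt n\,I$. One
of these intervals gives the required estimate.

(c) By \eqref{varb} and the Courant--Fischer theorem, the $(p+1)$st largest
eigenvalue of $P^{-1}\hat P$ is at least $cn/(p+\ln^2(n+1))$. Sum over
$0\le p<n$ and use $\Sp\Gamma P=n$.
\end{proof}

Three questions remain open: the exact value of $\rho(n,k)$ within the unit
interval \eqref{main} when $k<\lfloor n/2\rfloor$, whether the logarithmic term
in Theorem \ref{var} is necessary, and the true growth, between $\ln n$ and
$\sqrt n$, of the loss for a fixed weight $\Gamma$.

\begin{thebibliography}{99}

\bibitem{AWL} Adams, M.B., Willsky, A.S., Levy, B.C., Linear estimation of
boundary value stochastic processes, Parts I and II, {\it IEEE Trans. Automat.
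Control} 29 (1984), 803--821.

\bibitem{BLP} Badawi, F.A., Lindquist, A., Pavon, M., A stochastic realization
approach to the smoothing problem, {\it IEEE Trans. Automat. Control} 24 (1979),
878--888.

\bibitem{FePi} Ferrante, A., Picci, G., Minimal realization and dynamic
properties of optimal smoothers, {\it IEEE Trans. Automat. Control} 45 (2000),
2028--2046.

\bibitem{FP} Fraser, D.C., Potter, J.E., The optimum linear smoother as a
combination of two optimum linear filters, {\it IEEE Trans. Automat. Control} 14
(1969), 387--390.

\bibitem{Glo} Glover, K., All optimal Hankel-norm approximations of linear
multivariable systems and their $L^\infty$-error bounds, {\it Int. J. Control}
39 (1984), 1115--1193.

\bibitem{GR} Greengard, L., Rokhlin, V., A fast algorithm for particle
simulations, {\it J. Comput. Phys.} 73 (1987), 325--348.

\bibitem{Kra} Krasovskii, N.N., {\it Theory of Motion Control}, Nauka, Moscow,
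1968.

\bibitem{Kur} Kurzhanskii, A.B., {\it Control and Observation under
Uncertainties}, Nauka, Moscow, 1977.

\bibitem{LR} Lancaster, P., Rodman, L., {\it Algebraic Riccati Equations},
Clarendon Press, Oxford, 1995.

\bibitem{MNZ} Marzouk, Y., Nobile, F., Zoccolan, F., Dynamical low-rank
smoothing, arXiv:2607.27438.

\bibitem{May} Mayne, D.Q., A solution of the smoothing problem for linear
dynamic systems, {\it Automatica} 4 (1966), 73--92.

\bibitem{NPS} Nakonechnyi, O.G., Podlipenko, Yu.K., Shestopalov, Yu.V.,
Estimation of parameters of boundary value problems for linear ordinary
differential equations with uncertain data, arXiv:0912.2872.

\bibitem{PZ} Priola, E., Zabczyk, J., Null controllability with vanishing
energy, {\it SIAM J. Control Optim.} 42 (2003), 1013--1032.

\bibitem{Rie} Riedel, K.S., Block diagonally dominant positive definite
sub-optimal filters and smoothers, arXiv:1803.05083.

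\bibitem{SHNT} Schmidt, J., Hennig, P., Nick, J., Tronarp, F., The rank-reduced
Kalman filter: approximate dynamical-low-rank filtering in high dimensions,
arXiv:2306.07774.

\bibitem{Wil} Willems, J.C., Least squares stationary optimal control and the
algebraic Riccati equation, {\it IEEE Trans. Automat. Control} 16 (1971),
621--634.

\bibitem{Wim} Wimmer, H.K., Inertia theorems for matrices, controllability, and
linear vibrations, {\it Linear Algebra Appl.} 8 (1974), 337--343.

\bibitem{ZDN} Zhuk, S., Demidenko, S., Nakonechniy, A., Minimax state
observation in linear one dimensional 2-point boundary value problems,
arXiv:0704.2212.

\end{thebibliography}
\end{document}
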